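# AUDIT: Certified Value Lower Bounds for Model-Based Offline Reinforcement Learning from $\sqrt{|\mathcal S||\mathcal A|}$ Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned model lets an offline reinforcement learning (RL) agent evaluate a policy on state-action pairs that the data never visit. To turn this evaluation into a lower bound on the true value, existing theory, including that of DOMAIN, assumes a known model error or a correct function class. Count-based bounds assume neither, but they need to observe most of the relevant pairs. This paper proposes AUDIT, which sets its penalty by testing the model on held-out transitions. We prove that its output is a lower bound with high probability for every environment and every learned model. Its conservatism is quadratic in the model error, and with an accurate model the number of transitions it needs grows only as $\sqrt{|\mathcal S||\mathcal A|}$. For large state spaces we prove a converse that matches, up to a constant, in all six problem parameters. We also show that certifying all policies at once costs $|\mathcal S|\sqrt{|\mathcal A|}$ instead, and we derive a computable certificate of safe policy improvement.

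## I. Introduction

Offline RL selects a policy from logged transitions. The policy cannot be tried before deployment, so a reliable lower bound on its value is the main protection against a bad choice.

Model-based methods are attractive because a model can generalize beyond the data. Since the model may be wrong, they subtract a penalty from its predictions [2]–[4]. DOMAIN, due to Liu *et al.* [1], uses discriminators to direct this penalty toward inaccurate model data. Its central result [1, Theorem 2] states that the penalized value lies below the true value once the penalty weight exceeds a threshold. That threshold is linear in the largest model error, which is unknown, and it grows as the smallest visit count shrinks. The theorem also leaves open how far below the truth the estimate falls.

Other guarantees either trust the model class or give up generalization (Table I). We ask how mild a lower bound can be if it must hold for *every* model and should be tight when the model is good. It turns out that checking a value takes far fewer samples than counting one.

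**Table I.** Value lower bounds. $K$ is the number of pairs that the policy visits.

| Approach | Assumption needed for validity | Conservatism when the model is accurate |
|---|---|---|
| Model penalties [1]–[5] | Known bound on the model error | Linear in the assumed error |
| Function classes [6]–[9] | A correct class | Depends on the class |
| Visit counts [10]–[13] | None on a model | Small only for $N\gtrsim K$ in the worst case |
| AUDIT | None on the model | Small for $N\gtrsim\sqrt K$; quadratic in the actual error |

The contributions are as follows.

1. We construct a value lower bound that needs no assumption on model accuracy, true coverage or visit counts (Theorem 1).
2. We show that its expected gap is at most of order
$$\min\Big\{H,\ \sqrt{\frac{H^3CL}{N}}+\frac{H^3C(\sqrt{KL}+L)}{N}+H^3\varepsilon\Big\}.\tag{1}$$
Here $H$ is the horizon, $C$ the coverage coefficient computed in the model, $N$ the sample size, $L$ the log confidence level and $\varepsilon$ a squared model error (Theorem 2). No valid bound improves on (1) when $K\gtrsim H^8L$ (Theorem 3).
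3. We determine the cost of a bound that holds for all policies at once (Theorem 4), and we certify safe policy improvement (Corollary 1).

Section II reviews earlier work and Section III fixes notation. Section IV describes AUDIT, Section V states the theorems and Section VI gives two examples. Section VII concludes. All proofs are in the appendix.

## II. Related Works

**Conservative model-based RL.** MOPO [2] and MOReL [3] rely on a valid uncertainty estimate. COMBO [4] and DOMAIN [1] regularize the critic instead, but their theorems choose the penalty weight from the true model error. The recent bound of Tumay *et al.* [5] is also linear in assumed errors. Uehara and Sun [6] and Bhardwaj *et al.* [7] assume that a model class contains the truth.

**Confidence bounds for policy values.** Count-based pessimism is minimax optimal for tabular policy learning [10], [11]. Sharp tabular evaluation bounds hold once the relevant pairs have been sampled often enough [12], [13]. The bounds of Jiang and Huang [8] and of Li and Jiang [9] can avoid counting, provided that a function class is correct. Our first-order correction is the doubly robust estimator [14], [15], whose bias is known to be a product of two errors. The flow equation that we test is the one used by Liu *et al.* [16] to learn weights.

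**Testing and honest inference.** Testing a distribution on $K$ points takes order $\sqrt K$ samples [17]. We use the statistic of Acharya *et al.* [18]. Its use against Hellinger alternatives is due to [19], and the dependence $\sqrt{KL}+L$ appears in [20]. Building a confidence set from an estimate of one's own error is an established idea [21]. For one-step causal problems, Liu *et al.* [22] test the bias of doubly robust estimators, and Zeng *et al.* [23] obtain a $\sqrt K/N$ error term from knowledge of the covariate distribution. These two papers are the closest to ours in spirit.

**This work.** In a sequential problem, small local errors can steer the true policy into a region that the data do not cover. We control this effect without any coverage assumption on the true environment, using a test with only $O(K)$ cells. A hidden-funnel construction shows that the resulting horizon factor is necessary. To our knowledge, neither the rate (1) nor its converse was known.

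## III. Preliminaries

**Environment.** The sets $\mathcal S$ and $\mathcal A$ are finite, and $x=(s,a)$ denotes a pair. The kernel $P(\cdot\mid x)$ generates a reward $r\in[0,1]$ and a next state $s'$. The discount is $\gamma$, and $H=1/(1-\gamma)$. For a stationary policy $\pi$ and a start distribution $\rho_0$, put $\rho(x)=\rho_0(s)\pi(a\mid s)$. We write $Q$ and $V$ for the value functions of $\pi$, and $J=\sum_x\rho(x)Q(x)$. The pair-to-pair kernel is $P^\pi$, and $\mathcal T^\pi f(x)=\mathbb E[r\mid x]+\gamma P^\pi f(x)$.

**Offline data.** We observe $N\ge2$ independent transitions $(x,r,s')$ with $x\sim d$. The distribution $d$ is arbitrary and unknown. For a level $\delta\in(0,1)$, put $L=\log(3/\delta)$.

**Learned model.** A model is any pair $(\widehat P,\widehat d)$ of guesses for $(P,d)$. The model and $\pi$ are fixed before the $N$ transitions are read, for example by training on another part of the dataset. Let $\widehat Q,\widehat V,\widehat J$ be the values of $\pi$ in the model, and let $\widehat\mu$ be its discounted occupancy there, which has total mass $H$. We take $\widehat d>0$ wherever $\widehat\mu>0$, and define
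$$w=\widehat\mu/\widehat d,\qquad C=\max_x w(x)/H,\qquad K=|\{x:\widehat\mu(x)>0\}|\le|\mathcal S||\mathcal A|,$$
with $w=0$ where $\widehat\mu=0$. All three are computed from the model alone.

Let $p^*$ and $q^*$ be the laws of one transition under $(P,d)$ and $(\widehat P,\widehat d)$, after the reward is replaced by a random bit with mean $r$. This rounding changes no value function. For nonnegative vectors $p,q$, write
$$h^2(p,q)=\sum_c(\sqrt{p_c}-\sqrt{q_c})^2,\qquad \mathcal E(p,q)=\sum_{q_c>0}\frac{(p_c-q_c)^2}{q_c}+\sum_{q_c=0}p_c .$$
Then $h^2\le\mathcal E$.

**The guarantee of DOMAIN.** DOMAIN subtracts $\lambda(\omega-d)/d_\beta$ in each Bellman update. Here $\omega$ is a normalized discriminator score and $d_\beta$ is the training distribution. Besides the threshold on $\lambda$, its lower-bound theorem assumes $\sum_a\omega(s,a)>\xi(s)\sum_a d(s,a)$, where $\xi(s)\ge1$. The proof takes a minimum over states, so it uses this condition at every state. Summing over states then gives $1>1$. We therefore keep the goal of that theorem and its use of a discriminator, but change the penalty.

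## IV. Methodology

AUDIT corrects the model's value to first order and then subtracts a measured bound on the remaining error.

### A. Corrected Value Estimate

For a transition, let
$$Y=r+\gamma\widehat V(s')\in[0,H],\qquad \phi=w(x)\big(Y-\widehat Q(x)\big).$$
Then $|\phi|\le H^2C$. Let $\bar\phi$ and $\widehat\sigma^2$ be the sample mean and unbiased sample variance of $\phi$, and let $\sigma^2$ be its true variance. The doubly robust estimate is $\widehat J+\bar\phi$.

### B. Adaptive Penalty from a Flow Discriminator

The weighted data define a flow out of each pair and a flow into it:
$$\nu(x)=d(x)w(x),\qquad \nu'(x)=\rho(x)+\gamma\sum_y\nu(y)P^\pi(x\mid y).$$
We attach three cells to each pair. Their true masses $p$ and predicted masses $q$ are as follows.

| Cell | $p$ | $q$ |
|---|---|---|
| $(x,0)$ | $\nu(x)\,(1-\mathcal T^\pi\widehat Q(x)/H)$ | $\widehat\mu(x)\,(1-\widehat Q(x)/H)$ |
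| $(x,1)$ | $\nu(x)\,\mathcal T^\pi\widehat Q(x)/H$ | $\widehat\mu(x)\,\widehat Q(x)/H$ |
| $(x,2)$ | $\nu'(x)$ | $\widehat\mu(x)$ |

The *squared model error* is $\varepsilon=\mathcal E(p,q)/H$. It is zero for an exact model, and it ignores errors that affect neither the flows nor the Bellman residual. AUDIT does not know $\varepsilon$.

A count $X$ with predicted mean $\beta$ receives the score
$$z(X,\beta)=\frac{(X-\beta)^2-X}{\beta}\quad(\beta>0),\qquad z(X,0)=X.$$
Unlike the scores in DOMAIN, these are not normalized to sum to one. The total penalty can therefore shrink as the model improves.

### C. Algorithm Details of AUDIT

**Algorithm 1.** Put $m=N/(4HC)$ and $t_K=20\sqrt{KL}+300L$.

1. Draw $N'\sim\mathrm{Poi}(N/2)$. If $N'>N$, return $R=\infty$ and $\underline J=0$.
2. Keep each of the first $N'$ transitions with probability $w(x)/(HC)$. Toss a fair coin for each one kept.
   - On heads, add one to cell $(x,1)$ with probability $Y/H$, and to cell $(x,0)$ otherwise.
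   - On tails, with probability $\gamma$, draw $a'\sim\pi(\cdot\mid s')$ and add one to cell $((s',a'),2)$.
3. Add an independent $\mathrm{Poi}(m\rho(x))$ count to each cell $(x,2)$.
4. From the counts $X_c$, compute $Z=\sum_c z(X_c,mq_c)$ and $R=4(Z_++t_K)/m$.
5. Return
$$\underline J=\Big(\widehat J+\bar\phi-\sqrt{\frac{2\widehat\sigma^2L}{N}}-\frac{10H^2CL}{N}-13H^2R\Big)_+ .\tag{2}$$

Beyond computing $\widehat Q$ and $\widehat\mu$, this takes one pass over the data and one over the cells.

## V. Theoretical Analysis of AUDIT

This section shows that (2) is always valid, that its conservatism has the smallest possible order, and that it certifies policy improvement. The symbols $c,c_0,c_1,\dots$ denote positive absolute constants.

### A. AUDIT Returns a Lower Bound for Every Model

**Theorem 1.** *For every $(P,d)$, every model and every $\pi,\rho_0$, with probability at least $1-\delta$,*
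$$\underline J\le J\qquad\text{and}\qquad\sum_x\widehat\mu(x)\big(Q(x)-\widehat Q(x)\big)^2\le29H^4R .$$

The proof is in Appendix A. Running AUDIT from each start state at level $\delta/|\mathcal S|$ bounds $V(s)$ from below at all states simultaneously.

The second inequality also covers pairs that never occur in the data. It implies that $\widehat Q-\eta\le Q$ outside a fraction $29H^3R/\eta^2$ of the model's occupancy, for every $\eta>0$.

### B. AUDIT Is as Mild as Possible

**Theorem 2.** *In the setting of Theorem 1,*
$$\mathbb E(J-\underline J)_+\le(\sqrt{2L}+1)\frac{\sigma}{\sqrt N}+65H^3\varepsilon+c\,\frac{H^3C(\sqrt{KL}+L)}{N}.\tag{3}$$
*If $\varepsilon\le H^{-2}$, then $\sigma^2\le14H^3C$. Hence the expected gap is always at most a constant times (1). Moreover, $\varepsilon\le2C\,\chi^2(p^*\Vert q^*)$.*

The proof is in Appendix B. For an exact model, $\sigma^2$ is the efficiency bound for off-policy evaluation [14].

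The model term improves on the usual simulation bound. There, a one-step error $e$ costs a fraction $He$ of the value range. In (3), an error $e=\sqrt\varepsilon$ costs a fraction of order $(He)^2$. This error is also an average, and it need not be known.

Call a possibly randomized rule $\widetilde J$ *valid* for a model if $\Pr(\widetilde J\le J)\ge1-\delta$ under every $(P,d)$.

**Theorem 3.** *Let $H\ge2$, $C\ge1$, $\delta\le1/8$, $\varepsilon\ge0$ and $K\ge c_0H^8L$. For every $N$, there are a model, a policy and a start distribution, with at most $K$ pairs and coefficient at most $C$, for which the following holds. For every valid rule, some $(P,d)$ with squared model error at most $\varepsilon$ satisfies*
$$\mathbb E(J-\widetilde J)_+\ge c_1\min\Big\{H,\ \sqrt{\frac{H^3CL}{N}}+\frac{H^3C\sqrt{KL}}{N}+H^3\varepsilon\Big\}.$$

The proof is in Appendix C. In this range $L\le\sqrt{KL}$, so (1) is the minimax gap. In particular, certifying an exact model to within $\eta\le cH$ takes
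$$N\asymp H^3C\Big(\frac{L}{\eta^2}+\frac{\sqrt{KL}}{\eta}\Big)$$
transitions. Theorem 3 of [1] compares DOMAIN with one competitor. The comparison here is with every valid rule.

### C. All Policies and Safe Policy Improvement

Theorem 1 covers any policy trained in the model. A policy chosen after reading the held-out data needs a uniform bound, and for this we test whole transitions.

Let $K^*\le2|\mathcal S|^2|\mathcal A|$ be the support size of $q^*$, and let $X^*_c$ count the outcome $c$ among the first $N'$ rounded transitions. Define
$$R^*=\frac8N\Big(\Big[\sum_c z(X_c^*,Nq_c^*/2)\Big]_++t_{K^*}\Big),$$
with $R^*=2$ if $N'>N$.

**Theorem 4.** *(a) With probability at least $1-\delta$, every policy and start distribution, each with its own finite coefficient $C$, satisfies*
$$|J-\widehat J|\le9\sqrt{H^3CR^*}.$$
*Moreover, $\mathbb ER^*\le4\mathcal E(p^*,q^*)+c(\sqrt{K^*L}+L)/N$.*

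*(b) Let $H\ge2$, $C\ge4$, $\delta\le1/8$, $|\mathcal S|\ge5$ and $|\mathcal A|\ge2$. There are a model and a start distribution with the following property. Take any rule that is valid simultaneously for all policies. When the model is exact, with probability at least $1/2$ the rule underestimates some policy of coefficient at most $C$ by at least*
$$c\min\Big\{H,\ \sqrt{H^3C|\mathcal S|\sqrt{|\mathcal A|}/N}\Big\}.$$

The proof is in Appendix D. The two parts match for an exact model and fixed $\delta$. So one policy costs $\sqrt{|\mathcal S||\mathcal A|}$, while all policies together cost $|\mathcal S|\sqrt{|\mathcal A|}$.

**Corollary 1.** *Suppose that $d$ is the normalized discounted occupancy of an unknown behavior policy with value $J_b$. Let $\bar r$ be the mean observed reward, and put $\zeta=\underline J-H\big(\bar r+\sqrt{L/(2N)}\big)$. Then $J-J_b\ge\zeta$ with probability at least $1-2\delta$. Moreover, $\mathbb E(J-J_b-\zeta)_+$ is at most the right side of (3) plus $2H\sqrt{L/N}$.*

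The proof is in Appendix E. In contrast to [1, Theorem 4], this $\zeta$ is computed from the data, and its shortfall from the true improvement is bounded.

## VI. Examples

**An accurate model and sparse data.** Take $K$ states and one action. Let the start, transition and data distributions be uniform, and let every reward be one. Suppose the model is exact.

A bound that is valid conditionally on the sampled pairs, as count-based bounds are, must allow every unseen state to pay zero. It is therefore at most $HN/K$ with probability $1-\delta$. By (3), the gap of AUDIT is $O(H^3(\sqrt{KL}+L)/N)$. For fixed $\delta$ and $H^2\sqrt K\ll N\ll K$, counting certifies a vanishing fraction of the true value $H$, whereas AUDIT certifies nearly all of it.

**A trained model.** Fit the model by maximum likelihood on $N$ further transitions, over a finite class $\mathcal F$ of transition laws. Suppose $\mathcal F$ contains $p^*$ and has density ratios at most $\kappa$.

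A law at squared Hellinger distance $h^2$ from $p^*$ has likelihood at least that of $p^*$ with probability at most $e^{-Nh^2/2}$. Also $\chi^2\le4\kappa h^2$. A union bound and Theorem 2 give $\varepsilon\le16\kappa C\log(|\mathcal F|/\delta)/N$ with probability $1-\delta$.

Training and certification together then need a number of transitions that grows as $\kappa\log|\mathcal F|+\sqrt K$. If the assumptions on $\mathcal F$ fail, the output is still a valid lower bound.

## VII. Conclusion

A learned model can be turned into a valid value lower bound without any assumption on its accuracy. The gap is quadratic in the model error, and its optimal dependence on the number of pairs is a square root. The results have three limitations.

1) They concern a modified estimator on finite spaces with independent held-out transitions. The constants are not optimized, and we report no experiments.

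2) Tightness requires a model of the data distribution as well as the dynamics, with small error in a chi-square sense. On particular instances a count-based bound can be better. The maximum of the two bounds, each at level $\delta/2$, remains valid.

3) Theorem 3 requires $K\gtrsim H^8L$. The optimal horizon dependence for smaller $K$ is open.

# Supplementary Materials (Appendix)

Throughout, $\|f\|_\nu^2=\sum_x\nu(x)f(x)^2$, and $O(\cdot)$ hides only absolute constants.

### A. Proof of Theorem 1

The first lemma bounds the bias of the corrected estimate by the distance between the cell masses. The next two show that the discriminator bounds this distance.

**Lemma 1.** *With $h=h(p,q)$,*
$$|J-\widehat J-\mathbb E\phi|\le13H^2h^2,\qquad\|Q-\widehat Q\|_{\widehat\mu}^2\le29H^4h^2 .$$

**Proof.** Put $\Delta=Q-\widehat Q$ and $e=\mathcal T^\pi\widehat Q-\widehat Q$. Then $|\Delta|\le H$, $\Delta=e+\gamma P^\pi\Delta$ and $\mathbb E\phi=\sum\nu e$. By the definition of $\nu'$,
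$$\sum(\nu'-\nu)\Delta=\sum\rho\Delta+\sum\nu(\gamma P^\pi\Delta-\Delta)=J-\widehat J-\mathbb E\phi.\tag{S.1}$$

Write $h^2=h_1^2+h_2^2$, where $h_1$ collects the cells $(x,0),(x,1)$ and $h_2$ collects the cells $(x,2)$. For each $x$, the square roots of its first two masses form the plane vectors $\sqrt{\nu}(\cos\alpha,\sin\alpha)$ and $\sqrt{\widehat\mu}(\cos\beta,\sin\beta)$. Here $\sin^2\alpha=\mathcal T^\pi\widehat Q/H$ and $\sin^2\beta=\widehat Q/H$.

The distance between these vectors is at least $|\sqrt\nu-\sqrt{\widehat\mu}|$. It is also at least
$$\sqrt\nu\,|\sin(\alpha-\beta)|\ge\sqrt\nu\,|\sin^2\alpha-\sin^2\beta|=\sqrt\nu\,|e|/H.$$
Therefore
$$\|\sqrt\nu-\sqrt{\widehat\mu}\|_2\le h_1,\qquad\|e\|_\nu\le Hh_1,\qquad u:=\|\sqrt{\nu'}-\sqrt\nu\|_2\le h_1+h_2.\tag{S.2}$$

Jensen's inequality gives $\|\gamma P^\pi\Delta\|_\nu^2\le\gamma\|\Delta\|_{\nu'}^2$. Hence
$$\|\Delta\|_\nu\le\|e\|_\nu+\sqrt\gamma\,\|\Delta\|_{\nu'},\qquad\|\Delta\|_{\nu'}\le\|\Delta\|_\nu+Hu .$$
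Let $M$ be the larger of the two norms. Then $(1-\sqrt\gamma)M\le\|e\|_\nu+Hu$. Since $1/(1-\sqrt\gamma)\le2H$, we get $M\le2H^2(2h_1+h_2)$.

Factor $\nu'-\nu=(\sqrt{\nu'}-\sqrt\nu)(\sqrt{\nu'}+\sqrt\nu)$. By Cauchy–Schwarz, the absolute value of (S.1) is at most
$$2uM\le4H^2(h_1+h_2)(2h_1+h_2)\le4\sqrt{10}\,H^2h^2\le13H^2h^2 .$$
Finally, $\|\Delta\|_{\widehat\mu}\le M+Hh_1\le H^2(5h_1+2h_2)\le\sqrt{29}\,H^2h$. ∎

**Lemma 2.** *Let $X\sim\mathrm{Poi}(\alpha)$, $\beta\ge0$, $z=z(X,\beta)$ and $g=(\sqrt\alpha-\sqrt\beta)^2$. For $0<\lambda\le1/300$,*
$$\log\mathbb Ee^{-\lambda z}\le-\lambda g/4+32\lambda^2\,\mathbf 1\{\beta>0\}.$$

**Proof.** If $\beta=0$, the left side is $-\alpha(1-e^{-\lambda})\le-\lambda\alpha/4$. Now let $\beta>0$, so that $z=X(X-1)/\beta-2X+\beta$. The Poisson factorial moments give
$$\mathbb Ez=D:=\frac{(\alpha-\beta)^2}{\beta},\qquad\operatorname{Var}z=\frac{2\alpha^2}{\beta^2}+\frac{4\alpha}{\beta}D.\tag{S.3}$$
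For $X\ge1$, the AM–GM inequality gives
$$X(X-1)/\beta+\beta\ge2(X-1),\qquad X(X-1)/\beta+2\sqrt{X\beta}\ge3(X-1).$$
Thus $z\ge-2$ and $z\ge(\sqrt X-\sqrt\beta)^2-3$. Both inequalities also hold at $X=0$.

*Case 1: $g\ge21$.* Put $U=(\sqrt X-\sqrt\alpha)^2$, so that $z\ge g/2-U-3$. The Poisson Chernoff bounds and the inequality $y\log(y/\alpha)-y+\alpha\ge(\sqrt y-\sqrt\alpha)^2$ give $\Pr(U\ge t)\le2e^{-t}$. Hence $\mathbb Ee^{U/2}\le3$, and Jensen's inequality gives $\mathbb Ee^{\lambda U}\le3^{2\lambda}$. Therefore
$$\log\mathbb Ee^{-\lambda z}\le-\lambda(g/2-3-2\log3)\le-\lambda g/4 .$$

*Case 2: $g<21$ and $\alpha\le4\beta$.* Here $g\le D\le9g\le189$, so (S.3) gives $\mathbb Ez^2\le32+205D$. Since $e^y\le1+y+y^2$ for $y\le1$,
$$\log\mathbb Ee^{-\lambda z}\le-\lambda D+\lambda^2(32+205D)\le-\lambda g/4+32\lambda^2 .$$

*Case 3: $g<21$ and $\alpha>4\beta$.* Here $g\le\alpha\le4g<84$. Put $z'=z(X,\alpha/4)-\alpha/4$. Then $z\ge z'\ge-23$. By (S.3), $\mathbb Ez'=2\alpha$ and $\mathbb Ez'^2=32+36\alpha+4\alpha^2\le32+372\alpha$. The same quadratic bound gives
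$$\log\mathbb Ee^{-\lambda z}\le-2\lambda\alpha+\lambda^2(32+372\alpha)\le-\lambda g/4+32\lambda^2 .\qquad∎$$

**Lemma 3.** *Let $X_c\sim\mathrm{Poi}(mp_c)$ be independent, and suppose at most $3K$ cells have $q_c>0$. Put $Z=\sum_cz(X_c,mq_c)$ and $R=4(Z_++t_K)/m$. Then*
$$\Pr\big(h^2(p,q)>R\big)\le e^{-L},\qquad\mathbb ER\le4\mathcal E(p,q)+8t_K/m .$$

**Proof.** Take $\lambda=\min\{1/300,\sqrt{L/(96K)}\}$, so that $96K\lambda+L/\lambda\le t_K$. Lemma 2 gives
$$\log\mathbb Ee^{-\lambda Z}\le-\lambda mh^2/4+96K\lambda^2 .$$
By Markov's inequality, $\Pr(Z<mh^2/4-t_K)\le e^{-L}$. This proves the first claim.

By (S.3), $\mathbb EZ=m\mathcal E(p,q)$. By Jensen's inequality, $\mathbb E(-Z)_+\le\lambda^{-1}\log(1+\mathbb Ee^{-\lambda Z})\le t_K$. So $\mathbb EZ_+\le m\mathcal E(p,q)+t_K$, which proves the second claim. ∎

**Proof of Theorem 1.** Extend the data to an infinite independent sequence. Consider the *ideal* algorithm, which does not stop when $N'>N$. By Poisson splitting, its counts are independent $\mathrm{Poi}(mp_c)$ variables. Lemma 3 gives $h^2\le R$, except with probability $e^{-L}$.

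We use the empirical Bernstein inequality [24, Theorem 4]. For $N$ i.i.d. variables in an interval of length $b$, it states that the sample mean exceeds the mean by more than $\sqrt{2\widehat\sigma^2L/N}+7bL/(3(N-1))$ with probability at most $2e^{-L}$. For $\phi$ we have $b=2H^2C$, so the last term is at most $10H^2CL/N$.

Both bounds hold with probability at least $1-3e^{-L}=1-\delta$. On this event, Lemma 1 and $J\ge0$ give both claims for the ideal algorithm. The actual algorithm differs only when it returns $R=\infty$ and $\underline J=0$, and then both claims are trivial. ∎

### B. Proof of Theorem 2

**The gap.** Chebyshev's inequality gives $\Pr(N'>N)\le2/N$, so stopping adds at most $2H/N$ to the expected gap. For the ideal algorithm, Lemma 1 gives
$$(J-\underline J)_+\le13H^2h^2+|\bar\phi-\mathbb E\phi|+\sqrt{2\widehat\sigma^2L/N}+10H^2CL/N+13H^2R .$$
We have $h^2\le H\varepsilon$, $\mathbb E|\bar\phi-\mathbb E\phi|\le\sigma/\sqrt N$ and $\mathbb E\widehat\sigma\le\sigma$. Lemma 3 gives $\mathbb ER\le4H\varepsilon+32HCt_K/N$. Together these prove (3).

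**The variance.** We adapt the total variance argument of [25]. Convexity gives $Y^2\le H+\gamma\widehat V(s')^2$. Also $\mathbb E[(Y-\widehat Q)^2\mid x]=\mathbb E[Y^2\mid x]-\widehat Q^2-2\widehat Qe$. Summing against $\nu$ yields
$$\sum_x\nu(x)\,\mathbb E[(Y-\widehat Q)^2\mid x]\le H\|\nu\|_1+H^2\|\nu'-\nu\|_1+2H\sum\nu|e|.\tag{S.4}$$
If $\varepsilon\le H^{-2}$, then $h\le H^{-1/2}$. Hence $\|\nu\|_1$ and $\|\nu'\|_1$ are at most $(\sqrt H+h)^2\le4H$. By (S.2) and Cauchy–Schwarz, $\|\nu'-\nu\|_1\le4\sqrt2$ and $\sum\nu|e|\le2H$.

So (S.4) is at most $14H^2$. Since $w\le HC$, this gives $\sigma^2\le14H^3C$. If instead $\varepsilon>H^{-2}$, then (1) equals $H$, which always bounds the gap.

**The error measure.** On the cells $(x,0),(x,1)$, the masses $p$ and $q$ are the images of $wp^*$ and $wq^*$ under one Markov kernel. On the cells $(x,2)$, they are images under one sub-Markov kernel, plus the common vector $\rho$. For $q$, these statements are the Bellman and flow equations of the model.

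Neither operation increases $\sum(p-q)^2/q$. Each of the two groups of cells therefore contributes at most $HC\chi^2(p^*\Vert q^*)$ to $\mathcal E(p,q)$. Dividing by $H$ gives the claim. ∎

### C. Proof of Theorem 3

It suffices to prove the bound for each of the three terms separately, truncated at $H$. Every instance below has one action and an absorbing state $o$ with reward zero.

**Blocks and funnels.** A *uniform block* has $k$ states, each with reward one. Its start, data and next-state distributions are uniform on the block.

Let $T=\lceil\log_8H^2\rceil$, and let $k$ be a multiple of $(8^{T+1}-1)/7$. A *funnel* partitions the block into levels $U_0,\dots,U_T$ whose fractions $\alpha_j=|U_j|/k$ are proportional to $8^{-j}$. Thus $\frac78 8^{-j}\le\alpha_j\le8^{-j}$, $\alpha_T\le1/9$ and $\alpha_T\asymp H^{-2}$. The funnel behaves as follows.

- For $j<T$, a state of $U_j$ pays one. It moves to a uniform state of $U_{j+1}$ with probability $\epsilon_j=2^j/H\le1$, and to a uniform state of $U_j$ otherwise.
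- The states of $U_T$ are absorbing. They pay zero in a *harmful* funnel and one in a *harmless* funnel.
- The data are uniform on the complement of $U_T$.

The time $\tau$ to reach $U_T$ has mean at most $\sum_j1/\epsilon_j\le2H$. By Jensen's inequality, a harmful funnel lowers the value of each state by
$$H\,\mathbb E\gamma^\tau\ge H\gamma^{2H}\ge H/16.\tag{S.5}$$

Let $g(s,s')$ be the density of a funnel transition relative to a uniform-block transition. Write its marginals as $1+f_1(s)$ and $1+f_2(s')$. Then $1+f_1=\mathbf 1_{U_T^c}/(1-\alpha_T)$, and
$$(1-\alpha_T)(1+f_2)=\begin{cases}1-\epsilon_0&\text{on }U_0,\\1+3\epsilon_j&\text{on }U_j,\ 0<j<T,\\8\epsilon_{T-1}&\text{on }U_T.\end{cases}$$
Take norms and inner products under the uniform distribution. Since $\sum_j\alpha_j\epsilon_j^2\le2H^{-2}$,
$$\|f_i\|_\infty\le8,\qquad\|f_i\|_2^2=O(H^{-2}),\qquad i=1,2.\tag{S.6}$$

**Lemma 4.** *Let $k\ge H^8$ and $n\le n_0:=c_2H^2\sqrt k$, with $c_2$ small enough. Consider $n$ transitions from a uniform block, and $n$ transitions from a funnel with a uniformly random partition. Their laws are within total variation distance $1/8$.*

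**Proof.** We use the second-moment method, as in [17]. Let primes refer to an independent partition, and put $\Gamma=\langle g-1,g'-1\rangle\ge-1$. The chi-square divergence between the two laws satisfies
$$1+\chi^2=\mathbb E(1+\Gamma)^n\le\mathbb Ee^{n\Gamma}.$$

Let $G_{jl}$ be the value of $g-1$ on $U_j\times U_l$. Write the overlaps as
$$O_{ji}=|U_j\cap U_i'|/k=\alpha_j\alpha_i+\sqrt{\alpha_j\alpha_i}\,D_{ji}.$$
The marginals of $g$ are at most $9/8$ and $9$. By Schur's test, $g-1$ has operator norm at most $5$, and so does the matrix $\widetilde G=(\sqrt{\alpha_j\alpha_l}\,G_{jl})$. Expand $\Gamma=\sum G_{jl}G_{i\ell}O_{ji}O_{l\ell}$, and use that $g-1$ has mean zero. This gives
$$\Gamma=\langle f_1,f_1'\rangle+\langle f_2,f_2'\rangle+\operatorname{tr}(D^\top\widetilde GD\widetilde G^\top)\le\langle f_1,f_1'\rangle+\langle f_2,f_2'\rangle+25\sum_{j,i}D_{ji}^2.\tag{S.7}$$

*The linear terms.* Let $f$ be $f_1$ or $f_2$, and fix the first partition. The values $f'(s)$ are a random permutation of a vector with mean zero. Such variables are negatively associated [26]. In particular, for nonnegative functions of single coordinates that are all increasing, or all decreasing, the expectation of the product is at most the product of the expectations.

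Separate the states with $f(s)\ge0$ from the others by Cauchy–Schwarz, and use $e^y\le1+y+y^2$. For $0\le t\le1/128$, this yields
$$\mathbb E\exp\Big(t\sum_sf(s)f'(s)\Big)\le\exp\big(2t^2k\|f\|_2^4\big).$$
Take $t=3n/k\le3c_2$. By (S.6), $\log\mathbb Ee^{3n\langle f,f'\rangle}=O(n^2/(kH^4))=O(c_2^2)$.

*The quadratic term.* The variable $kO_{ji}$ is hypergeometric with $k\min(\alpha_j,\alpha_i)$ draws. Hoeffding's inequality for sampling without replacement [27] gives
$$\Pr(D_{ji}^2\ge t\theta_{ji})\le2e^{-2t},\qquad\theta_{ji}=\frac1{k\max(\alpha_j,\alpha_i)}.$$
Hence $\mathbb E\exp(D_{ji}^2/\theta_{ji})\le3$. Furthermore,
$$\Theta:=\sum_{j,i}\theta_{ji}\le\frac8{7k}\sum_{j=0}^T\big(2(T-j)+1\big)8^j=O(H^2/k).$$
So $n\Theta=O(c_2H^4/\sqrt k)=O(c_2)$. Once $75n\Theta\le1$, Hölder's inequality gives $\mathbb E\exp(75n\sum D_{ji}^2)\le3^{75n\Theta}$.

Applying Hölder's inequality to the three terms of (S.7) gives $\log(1+\chi^2)=O(c_2)$. Total variation is at most $\sqrt{\chi^2}/2$, so a small $c_2$ proves the lemma. ∎

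**The term $H^3C\sqrt{KL}/N$.** Let $B=\lfloor\log_2(1/(4\delta))\rfloor$, so that $B\ge1$ and $B\asymp L$. Take the largest admissible $k$ with $Bk+1\le K$. For $c_0$ large, $k\ge H^8$ and $k\asymp K/L$. Put
$$\beta=\min\{1,\ BCn_0/(8N)\}.$$
The model consists of $B$ uniform blocks, each with start mass $\beta/B$ and data mass $\beta/(BC)$. All remaining mass is on $o$. Its coefficient is $C$ and its value is $\beta H$. Let $\mathbb P_0$ be the law of the data when this model is exact.

For $I\subseteq\{1,\dots,B\}$, let $\mathbb P_I$ be the law obtained by replacing the blocks in $I$ with independent random harmful funnels of the same masses. Let $F=\{\widetilde J>\beta H-\beta H/32\}$. By (S.5) and validity, $\mathbb P_I(F)\le\delta$ whenever $|I|\ge B/2$.

Condition on the number of samples in each block. These counts have the same law under every hypothesis, and given them the blocks are independent. Let $\mathbb Q_i$ and $\mathbb Q_i'$ be the uniform and funnel laws for block $i$, at total variation distance $\tau_i$. A count exceeds $n_0$ with probability at most $1/8$, so Lemma 4 gives $\mathbb E\tau_i\le1/4$.

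Write $\mathbb Q_i$ as $\mathbb Q_i\wedge\mathbb Q_i'$ plus a remainder of mass $\tau_i$, and expand the product over blocks. The term that selects the common part exactly on $I$ is dominated by the conditional law $\mathbb P_I$. By Markov's inequality, the terms with $|I|<B/2$ have total mass at most $2\sum_i\tau_i/B$. Averaging over the counts gives
$$\mathbb P_0(F)\le2^B\delta+\tfrac12\le\tfrac34 .$$
The expected gap under the exact model is therefore at least $\beta H/128\asymp\min\{H,H^3C\sqrt{KL}/N\}$.

**The term $H^3\varepsilon$.** Let $\varepsilon>0$. Use the same model with one block and $\beta=\min\{1,c_3H^2\varepsilon\}$. Let the truth be a harmless funnel.

On the block, $\widehat Q=\mathcal T^\pi\widehat Q=H$, $\nu=\widehat\mu(1+f_1)$ and $\nu'=\widehat\mu(1+\gamma f_2)$. At $o$, the true and predicted masses agree. The squared model error is thus $\beta(\|f_1\|_2^2+\gamma^2\|f_2\|_2^2)$. By (S.6), this is at most $\varepsilon$ for small $c_3$.

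The harmful funnel with the same partition produces the same data law. By validity and (S.5), the expected gap is at least $(1-\delta)\beta H/16\asymp\min\{H,H^3\varepsilon\}$.

**The term $\sqrt{H^3CL/N}$.** This is the standard two-point argument. The start state pays one, moves to $o$ with probability $(1+t)/H$, and otherwise stays. The model has $t=0$. Let $d=\widehat d=\widehat\mu/(HC)+(1-1/C)\mathbf 1_o$.

For $t\le1/2$, the value $J_t=H/(1+\gamma(1+t))$ satisfies $J_0-J_t\ge tH/10$. The KL divergence from the data law at $0$ to that at $t$ is at most $4Nt^2/(HC)$. Put $l=\log(1/\delta)$ and $t=\min\{1/2,\sqrt{HCl/(12N)}\}$.

Data processing and validity at $t$ give $l\,\mathbb P_0(\widetilde J>J_t)-\log2\le l/3$. Since $l\ge3\log2$, this probability is at most $2/3$. The expected gap under the exact model is therefore at least $tH/30\asymp\min\{H,\sqrt{H^3CL/N}\}$. ∎

### D. Proof of Theorem 4

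**Part (a).** Work with rounded rewards, and put $h_*=h(p^*,q^*)$, so that $h_*^2\le2$. Apply Lemma 3 with $m=N/2$, using the infinite extension of Appendix A and $\Pr(N'>N)\le2/N$. This gives the bound on $\mathbb ER^*$, and it gives $h_*^2\le R^*$ with probability at least $1-\delta$. It remains to prove that $|J-\widehat J|\le9\sqrt{H^3C}\,h_*$ for every $\pi$ and $\rho_0$.

Let $h_x=h(P(\cdot\mid x),\widehat P(\cdot\mid x))$, and let $\vartheta_x\le\pi/2$ be the angle between the square roots of these two laws. Then $h_x^2=2(1-\cos\vartheta_x)\le2\sin^2\vartheta_x$. The pair $x$ contributes at least $\widehat d(x)\sin^2\vartheta_x$ to $h_*^2$. Therefore
$$\eta:=\sum_x\widehat\mu(x)h_x^2\le2HCh_*^2 .$$

Put $\xi=r+\gamma V(s')-Q(x)$, and let $\widehat{\mathbb E}_x$ denote expectation under $\widehat P(\cdot\mid x)$. Then
$$|J-\widehat J|\le G:=\sum_x\widehat\mu(x)\,|\widehat{\mathbb E}_x\xi|.$$
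The variable $\xi$ has mean zero under $P$, and $|\xi|\le H$. The identity $y-y'=2\sqrt{y'}(\sqrt y-\sqrt{y'})+(\sqrt y-\sqrt{y'})^2$ and Cauchy–Schwarz give
$$|\widehat{\mathbb E}_x\xi|\le2h_x(\widehat{\mathbb E}_x\xi^2)^{1/2}+Hh_x^2 .$$
The calculation (S.4), carried out in the model with the function $Q$ and the exact flow $\widehat\mu$, gives $\sum\widehat\mu\,\widehat{\mathbb E}_x\xi^2\le H^2+2HG$. Hence
$$G\le2\sqrt{\eta(H^2+2HG)}+H\eta\le2H\sqrt\eta+G/2+5H\eta .$$
If $\sqrt\eta\le1/6$, this gives $G\le6H\sqrt\eta$. Otherwise $|J-\widehat J|\le H\le6H\sqrt\eta$. Since $6\sqrt2<9$, part (a) follows.

**Part (b).** Let $k$ and $A$ be the largest even integers with $2k+1\le|\mathcal S|$ and $A\le|\mathcal A|$. The model is as follows.

- There are $k$ decision states, $k$ outcome states and a zero-reward absorbing state $o$. The start is uniform on the decision states.
- At a decision state, each of $A$ actions pays zero. It moves to a uniform outcome state with probability $1/H$, and otherwise stays.
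- Outcome states are absorbing under two actions, which pay one and zero.
- The data put mass $2/C$ uniformly on the decision pairs, mass $2/C$ uniformly on the outcome pairs, and the rest on $o$. Unused pairs lead to $o$ with reward zero.

Choose random signs $u(s,a)$ on the decision pairs and $v(y)$ on the outcome states. The signs are opposite within fixed couples of actions and within fixed couples of outcome states, and are otherwise independent. In the alternative $P_{u,v}$, the probability of moving from $(s,a)$ to $y$ is $(1+t\,u(s,a)v(y))/(Hk)$.

Let $\pi_{u,v}$ be uniform on the actions with $u=1$, and let it collect the reward at $y$ exactly when $v(y)=-1$. Its coefficient is at most $C$. The discounted probability of reaching an outcome state is $\gamma/(1+\gamma)\ge1/3$. So its value under $P_{u,v}$ is at least $tH/6$ below its value in the model.

Compare the mixture of the alternatives with the exact model. Then $1+\chi^2\le\mathbb E\exp(\lambda\bar U\bar V)$, where $\lambda=2Nt^2/(HC)$, and $\bar U,\bar V$ are independent averages of $kA/2$ and $k/2$ random signs. Comparison with Gaussian moment generating functions bounds this expectation by $(1-4\lambda^2/(k^2A))^{-1/2}$.

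Take $t^2=\min\{1,HCk\sqrt A/(8N)\}$. Then $1+\chi^2\le\sqrt{4/3}$, so the total variation distance is at most $1/5$.

Consider the event that the rule places some $\pi_{u,v}$ at least $tH/6$ below its model value. By simultaneous validity, this event has probability at least $7/8$ under the mixture. It therefore has probability at least $7/8-1/5>1/2$ under the exact model. ∎

### E. Proof of Corollary 1

Since $d$ is the normalized occupancy of the behavior policy, $J_b=H\,\mathbb Er$. By Hoeffding's inequality, $J_b\le H\big(\bar r+\sqrt{L/(2N)}\big)$, except with probability $e^{-L}\le\delta$. Together with Theorem 1, this proves the first claim.

For the second claim,
$$(J-J_b-\zeta)_+\le(J-\underline J)_++H|\bar r-\mathbb Er|+H\sqrt{L/(2N)} .$$
Take expectations, and use Theorem 2, $\mathbb E|\bar r-\mathbb Er|\le1/(2\sqrt N)$ and $L\ge1$. ∎
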